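# Retraining with Predicted Hard Labels Provably Amplifies Label Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Das et al. (2025) train a classifier on labels privatized by randomized response and then retrain on its predicted hard labels. By post-processing, the second step cannot weaken the privacy guarantee. We ask whether it *strengthens* the guarantee, and prove that it does when the first classifier is fitted by averaging, least squares or ridge regression.

For arbitrary real features in $d$ dimensions and fixed local privacy, the retrained model gives $(\epsilon,\delta)$ label privacy to all but
$$O\!\left(\frac{d\log^2(1/\delta)}{\epsilon^2\log(1/\epsilon)}\right)$$
samples, whatever the labels are. For small $\epsilon$ this is tight, including the logarithms. In the Gaussian mixture of Das et al., every sample is protected, and we identify a range of dimensions in which the optimal $\epsilon$ for $n$ samples is $\Theta(\sqrt{d\log n/n})$. No noise is added and no shuffler is used. In contrast, for generic features, the initial, soft-label and consensus-based models each reveal every noisy label.

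## 1. Introduction

We study what a retrained model reveals about its training labels. Suppose $n$ samples have public features $x_j\in\mathbb R^d$ and private labels $y_j$. Each label passes through randomized response with parameter $\epsilon_0$, giving $\hat y_j$. A first model is fitted to the $\hat y_j$ and predicts a hard label $\tilde y_j$ for each sample. Das et al. (2025) consider two ways to train a second model:

(i) **Full retraining** uses all the pairs $(x_j,\tilde y_j)$.

(ii) **Consensus-based retraining** uses the pairs for which $\tilde y_j=\hat y_j$.

Both inherit $\epsilon_0$-label differential privacy (DP). Our question is whether the second model is more private than that.

There is a reason to expect so. The first model depends on the labels through weighted sums, and hard predictions reveal these sums only coarsely. The noise contributed by other samples might therefore hide any one label. However, the weights are public and may all be different, so no other sample can imitate a given one. Our analysis shows that a suitable *block* of other samples can.

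Our **main contributions** are the following.

**(a)** For every feature matrix and any number of classes, we bound the number of samples for which full retraining fails to give $(\epsilon,\delta)$ privacy (Theorem 4.2). We prove a matching lower bound for the binary classifier of Das et al. (Theorem 4.3).

**(b)** In their Gaussian mixture, we remove the exceptional samples and obtain ordinary label DP (Theorem 5.1). When $\log n\ll d\le n^{1-\alpha}$, we determine the optimal $\epsilon$ up to a constant factor (Theorem 5.2).

**(c)** We show that consensus-based retraining and soft labels give no amplification for generic features (Proposition 4.1). Thus the two schemes above can differ in privacy by a factor growing polynomially with $n$.

## 2. Related Work

**Retraining.** Das et al. (2025) analyze the accuracy of one round of full retraining. Javanmard et al. (2025) study several rounds and the optimal combination of given and predicted labels. The only privacy guarantee we know for these procedures is the $\epsilon_0$ given by post-processing.

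**Amplification by shuffling.** Anonymity turns local DP into stronger central DP (Erlingsson et al., 2019; Cheu et al., 2019; Balle et al., 2019; Feldman et al., 2021). This is the closest line of work, and we use its idea of extracting input-independent noise from the other reports. Those results require a crowd of indistinguishable reports, so they do not apply to labels attached to distinct public features. Our bound replaces indistinguishability by a bound on the dimension.

**Label DP and other forms of amplification.** Ghazi et al. (2021) develop variants of randomized response for label DP. Esfandiari et al. (2022) and Brahmbhatt et al. (2023) obtain central guarantees by resampling within clusters or aggregating with random weights. Grosse et al. (2025) bound the amplification due to a post-processing channel through divergence contraction. Bhaskar et al. (2011) derive privacy from assumed randomness in the data. We analyze an existing deterministic step, for worst-case features and labels.

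A small output range bounds information leakage on average (Steinke and Zakynthinou, 2020), but this does not give our result. For example, publishing one random index with its binary noisy label has only $2n$ outcomes, yet gives essentially no amplification to any sample when $\delta\ll1/n$.

## 3. Preliminaries

**Notation.** The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise. We write $\mathrm{TV}$ for total variation distance, $I$ for mutual information and $\mathsf h$ for differential entropy. The distance from $v\in\mathbb R$ to the nearest integer is $\|v\|_{\mathbb T}$. There are $n\ge2$ samples and $K\ge2$ classes. Throughout,
$$0<\delta\le \frac1{nK},\qquad L:=\log\frac1\delta .$$

**Definition 3.1 (Private and exposed samples).** Fix the features. Sample $i$ is *$(\epsilon,\delta)$-private* for a mechanism $\mathcal M$ if
$$\mathbb P(\mathcal M(y)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(y')\in E)+\delta$$
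for all events $E$ and all label vectors $y,y'$ differing only at $i$. Otherwise it is *exposed*.

The set of exposed samples does not depend on the labels. It is empty exactly when $\mathcal M$ is $(\epsilon,\delta)$-label DP.

Randomized response with parameter $\epsilon_0>0$ acts independently on the samples. It reports each wrong class with probability $p$ and the true class with probability $p+\rho$, where
$$p=\frac1{e^{\epsilon_0}+K-1},\qquad \rho=1-Kp .$$

## 4. Privacy of Retraining: Theoretical Analysis

**Problem setting.** Let $S_r=\sum_{j:\hat y_j=r}x_j$ and $S=(S_1,\dots,S_K)$. We call the first learner *linear* if its predicted labels are determined by
$$F(S)=\big(\mathbf 1\{G(S)\ge0\}\big)_{G\in\mathcal G},$$
where $\mathcal G$ is a family of at most $nK^2$ affine functions. The family may depend on the features in any way. This includes predicting the class with the largest value of $\langle x_j,S_r\rangle$, as well as least squares and ridge regression on one-hot labels.

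Our upper bounds are for the release of $F(S)$. They therefore cover the predicted labels, a second model of any size trained on them, and further rounds of full retraining. The trainer, who sees $\hat y$, still faces the local guarantee $\epsilon_0$.

The main example is that of Das et al., with labels in $\{\pm1\}$:
$$\hat\theta_0=\frac1n\sum_j\hat y_jx_j,\qquad \tilde y_j=\operatorname{sign}\langle x_j,\hat\theta_0\rangle,\qquad \hat\theta_1=\frac1n\sum_j\tilde y_jx_j. \tag{1}$$
We take $\operatorname{sign}(0)=1$.

### 4.1 Initial Training and Consensus-Based Retraining

Let $\hat\theta_{\rm cons}$ be the average of $\hat y_jx_j$ over the samples with $\tilde y_j=\hat y_j$. Let $\hat\theta_{\rm soft}=\frac1n\sum_j\phi(\langle x_j,\hat\theta_0\rangle)x_j$, where $\phi$ is strictly increasing.

**Proposition 4.1 (No amplification).** *Suppose the features are linearly independent over $\mathbb Q$, as holds almost surely when they have a joint density. Then each of $\hat\theta_0$, $\hat\theta_{\rm cons}$ and $\hat\theta_{\rm soft}$ determines $\hat y$. Each therefore exposes every sample whenever $\delta<1-p-e^\epsilon p$.*

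The proof is in Appendix A.

### 4.2 Full Retraining

**Theorem 4.2 (Amplification for arbitrary features).** *Let $0<\epsilon\le\rho/2$. For all $x_1,\dots,x_n\in\mathbb R^d$ and every linear learner, the number of samples exposed by full retraining is at most*
$$C\,\frac{\rho^2}{p}\cdot\frac{d\,\log^2(1/\delta)}{\epsilon^2\log(\rho/\epsilon)} .$$

The proof is in Appendix B. There is no assumption on the norms, conditioning or precision of the features.

**Technical challenges.** There are two obstacles.

(i) For generic features, the laws of $S$ under two values of $\hat y_i$ have disjoint supports. No comparison of these laws in total variation can help.

(ii) The exceptional samples must be the same for all $K^n$ label vectors, and $\delta$ may be far below $1/n$.

For the first, we construct a continuous perturbation of $S$, used only in the proof, that rarely changes any hard label. An inverse Littlewood–Offord argument shows that it can be chosen coarse enough for a perturbed block sum to carry only $O(dL)$ nats.

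For the second, we use only the part of randomized response that ignores the true labels. The information bound forces most feature vectors to be nearly undetectable shifts of a random block sum. Combining many blocks turns this total variation statement into DP.

**Theorem 4.3 (Lower bound).** *Let $K=2$, $d\ge2$, $0<\epsilon\le\rho/8$, $\delta\le\min\{c,\epsilon^2\}$ and $n\ge\rho^2L/(p\epsilon^2)$. There are features in $\mathbb R^d$ for which $\hat\theta_1$ in (1) exposes at least*
$$c\,\min\left\{n,\ \frac{\rho^2}{p}\cdot\frac{d\,\log^2(1/\delta)}{\epsilon^2\log(\rho L/\epsilon)}\right\}$$
*samples.*

The proof is in Appendix C.

**Remark 4.4 (Tightness).** In this range, the bounds agree up to a constant when $\epsilon\le\rho/L$, and up to a factor $O(\log L)$ otherwise. Shuffled randomized response achieves $(\epsilon,\delta)$-DP with a crowd of order $\rho^2L/(p\epsilon^2)$ (Feldman et al., 2021). Thus arbitrary public features expose, at worst, about $dL/\log(\rho/\epsilon)$ such crowds.

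**Remark 4.5 (Finite precision).** Proposition 4.1 relies on exact arithmetic. If the features lie in $\{-M,\dots,M\}^d$, Appendix B applies with $F(S)=S$ and no perturbation. It gives Theorem 4.2 for the release of $S$ itself, with one factor $L$ replaced by $\log(2nM+1)$. This covers softmax regression, whose objective depends on the labels only through $S$. For linear learners, hard labels remove the dependence on $M$.

## 5. Label DP in the Gaussian Mixture Model

In the model of Das et al., $x=y(1+u)\mu+\Sigma^{1/2}z$, where $u>0$ is sub-gaussian, $z$ is standard Gaussian and $\ker\Sigma=\mathbb R\mu$. After an invertible linear change of coordinates, the features are independent copies of
$$x=(s,z)\in\mathbb R\times\mathbb R^{d-1},\qquad z\sim\mathcal N(0,I_{d-1})\text{ independent of }s, \tag{2}$$
with $s=y(1+u)$. The classical two-component Gaussian mixture also has this form. Such coordinate changes preserve the class of linear learners. As usual in label DP, once the features are drawn they are held fixed, and the labels range over all possibilities.

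**Theorem 5.1 (No exceptional samples).** *Assume (2), with $d\ge3$ and with $s$ having a density and finite variance. Fix $R\ge1$ and put $\kappa=pn/(R^2dL^2)$. There is $C$, depending only on the law of $s$, such that the following holds if $\kappa\ge C$. With probability at least $1-\delta$ over the features, full retraining with any linear learner makes every sample with $|s_i|+\|z_i\|/\sqrt d\le R$ private with parameters*
$$\left(\frac{C\rho}{\sqrt{\kappa\log\kappa}},\ \delta\right).$$

The proof is in Appendix D. For sub-gaussian $s$, a choice $R=O(\sqrt L)$ covers all samples with probability at least $1-\delta$. If $s$ is bounded and $d\ge L$, then $R=O(1)$ suffices.

**Theorem 5.2 (Exact order).** *In the model of Das et al., fix $\epsilon_0$, $\|\mu\|$ and a boundedly supported density for $u$. Let $\Sigma$ be the projection onto $\mu^\perp$. Suppose $d/\log n\to\infty$ and $d\le n^{1-\alpha}$ for a fixed $\alpha>0$. With probability tending to one, the smallest $\epsilon$ for which $\hat\theta_1$ is $(\epsilon,n^{-2})$-label DP is*
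$$\Theta\big(\sqrt{d\log n/n}\big),$$
*with constants depending on the fixed quantities.*

The proof is in Appendix E.

**Remark 5.3 (Privacy and accuracy together).** For fixed separation and well-conditioned covariance, the accuracy gain of Das et al. begins at $n\approx d/\rho^2$, up to logarithms. At that size Theorem 5.1 gives $\epsilon\approx\rho^2$, again up to logarithms. Since $\rho\approx\epsilon_0/2$ for small $\epsilon_0$, the same step roughly squares the privacy parameter.

## 6. Conclusion

Full retraining turns local label privacy into a much stronger central guarantee, while consensus-based retraining can preserve all the information in the noisy labels. Our results require a linear first learner, apart from Remark 4.5, and plain randomized response. The constants are large, so the bounds are not yet suitable for numerical privacy accounting. For arbitrary features, we also give no efficient way to identify the exposed samples.

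# Appendix

## A. Proof of Proposition 4.1

Rational independence shows that $\hat\theta_0$ determines $\hat y$. The consensus set is nonempty because $\sum_j\hat y_j\langle x_j,\hat\theta_0\rangle=n\|\hat\theta_0\|^2>0$. Rational independence also shows that $\hat\theta_{\rm cons}$ determines $\hat y+\tilde y$, and hence $\hat\theta_0+\hat\theta_1$.

Consider two noisy label vectors, and put $\Delta=\hat\theta_0-\hat\theta_0'$. If they give the same $\hat\theta_0+\hat\theta_1$, taking the inner product with $\Delta$ gives
$$\|\Delta\|^2+\frac1n\sum_j(\tilde y_j-\tilde y_j')\langle x_j,\Delta\rangle=0 .$$
Every summand is nonnegative, so $\Delta=0$.

If they give the same $\hat\theta_{\rm soft}$, the same inner product and strict monotonicity give $\langle x_j,\Delta\rangle=0$ for all $j$. Since $\Delta$ lies in the span of the features, again $\Delta=0$. The last claim follows from the event $\{\hat y_i=1\}$. ∎

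## B. Proof of Theorem 4.2

For classes $r\ne r'$ and $v\in\mathbb R^d$, let $Jv$ be the $K$-tuple with $v$ in position $r$, $-v$ in position $r'$ and zeros elsewhere.

Call a random vector $U\in\mathbb R^d$ *invisible* if independent copies $U_1,U_2,\dots$, independent of $S$, satisfy
$$\mathbb P\big(F(S+J(U_1+\dots+U_k))\ne F(S)\big)\le\delta/8 .$$
This is required for all $k\le\delta^{-2}$, all pairs $r\ne r'$ and all true labels, conditionally on any value of any one noisy label.

Let $\xi_j$ be independent and uniform on $\{0,1\}$. For $B\subseteq[n]$, define
$$N_B=\sum_{j\in B}\xi_jx_j,\qquad D(B,v)=\mathrm{TV}(N_B+U,\ N_B+U+v),\qquad \Phi(B)=I(\xi;N_B+U).$$
By data processing, $D$ is nonincreasing in $B$. It is also even and subadditive in $v$.

Let $B_q$ contain each index independently with probability $q$, and set
$$C_1=16\cdot264^2,\qquad q_*=\frac{p}{C_1L}.$$
We use three lemmas.

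**Lemma B.1.** *Let $U$ be invisible, $2p\delta^2\le q\le q_*$ and $0<\beta\le1/2$. If $\mathbb P\big(D(B_q\setminus\{i\},x_i)\le\beta\big)\ge1/2$, then sample $i$ is $(4\rho\beta\sqrt{q/q_*},\,\delta)$-private.*

**Lemma B.2.** *For every $U$,*
$$\sum_i\int_0^{q_*}\mathbb E\big[D(B_q\setminus\{i\},x_i)^2\big]\,dq\le2\,\mathbb E\,\Phi(B_{q_*}).$$

**Lemma B.3.** *If $d\le n$, there is an invisible $U$ with $\mathbb E\,\Phi(B_{q_*})\le CdL$.*

Put $t=\epsilon/\rho$. We may assume that the claimed bound is below $n$. Since $t\log(1/t)\le1$, this gives $d\le n$ and $\delta\le1/n\le t/(CL^2)$. For large enough $C$, it follows that $t^2q_*\ge2p\delta^2$.

Take $U$ from Lemma B.3, and let sample $i$ be exposed. For every $q\in[t^2q_*,q_*]$, the probability hypothesis of Lemma B.1 must fail at $\beta=\frac t4\sqrt{q_*/q}$. Hence
$$\mathbb E\big[D(B_q\setminus\{i\},x_i)^2\big]\ge\frac{t^2q_*}{32q}.$$
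Each exposed sample thus contributes at least $q_*t^2\log(1/t)/16$ to the left side of Lemma B.2. Their number is at most
$$\frac{32\,\mathbb E\,\Phi(B_{q_*})}{q_*t^2\log(1/t)}\le\frac{CdL^2}{pt^2\log(1/t)} .$$
This proves the theorem. ∎

It remains to prove the lemmas.

### B.1 Proof of Lemma B.1

We extract uniform noise from each block, extending the classical Bernoulli-part decomposition. We begin with two facts.

**Random blocks.** Place each index independently in at most one of the blocks $A_1,\dots,A_k$. Negative association (Dubhashi and Ranjan, 1998) gives $\mathbb E\prod_bf_b(A_b)\le\prod_b\mathbb Ef_b(A_b)$ for nonnegative functions that are nonincreasing under inclusion.

Suppose that, given the blocks, $I_1,\dots,I_k$ are independent indicators, and the conditional mean of $I_b$ is a nondecreasing function of $A_b$. If $\mathbb EI_b\ge\alpha$ for all $b$, then this inequality and Hoeffding's lemma give
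$$\mathbb E\,e^{-\sum_bI_b}\le e^{-k(\alpha-1/8)} . \tag{3}$$

**Sums of uniform variables.** Let $T$ be a sum of $m\ge264^2L$ independent variables, uniform on $\{0,\dots,\ell-1\}$, where $\ell\ge2$. Put $\lambda=264\sqrt{L/m}/\ell\le1/\ell$. We claim that for every set $E$,
$$\mathbb P(T\in E)\le e^\lambda\,\mathbb P(T+1\in E)+\delta^8 . \tag{4}$$

The mass function $f$ of $T$ is log-concave. So $\{v:f(v)>e^\lambda f(v-1)\}$ has the form $\{0,\dots,v_*\}$, and it suffices to bound $\mathbb P(T\le v_*)$.

Tilt the law by $e^{-\lambda' T}$, where $0\le\lambda'\le\lambda$. Each summand takes each value with probability at least $1/(e\ell)$, so its variance lies in $[\ell^2/44,\ell^2/4]$. At $\lambda'=\lambda$, the tilted mean $\bar T$ therefore satisfies
$$\bar T\le\mathbb ET-\lambda m\ell^2/44=\mathbb ET-6\ell\sqrt{mL},$$
and the tilted standard deviation is at most $\sigma=\ell\sqrt m/2$.

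At most $5\sigma$ integers lie within $2\sigma$ of $\bar T$, and they have tilted mass at least $3/4$. The tilted mass function is nondecreasing up to $v_*$. If $v_*\ge\bar T+7\sigma$, the next interval of equally many integers would also have mass at least $3/4$, which is impossible. Hence $v_*\le\mathbb ET-2\ell\sqrt{mL}$, and Hoeffding's inequality gives (4).

**Comparing two values of $\hat y_i$.** Fix the other true labels. Let $P_r$ be the law of $F(S)$ given $\hat y_i=r$. Fix $r\ne r'$ and put $k=\lfloor2p/q\rfloor$, so that $C_1L\le p/q\le k\le\delta^{-2}$.

Every sample reports each of $r,r'$ with probability at least $p$. We can therefore generate the other noisy labels as follows. Each $j\ne i$ joins one of $k$ disjoint blocks, with probability $q$ for each block, and then reports a fair choice between $r$ and $r'$. If it joins no block, it reports from the residual distribution.

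Given the blocks and residual reports, the perturbed statistic is
$$S+J\sum_bU_b=S^0+J\Big(\mathbf 1\{\hat y_i=r\}\,x_i+\sum_{b=1}^k(N_{A_b}+U_b)\Big),$$
where $S^0$ is the same for $\hat y_i=r$ and $\hat y_i=r'$.

Call block $b$ *good* if $D(A_b,x_i)\le\beta$, and put $\ell=\lfloor1/(2\beta)\rfloor+1$. For a good block, let $\mu_v$ be the law of $N_{A_b}+U_b-vx_i$. Since
$$\mu_0-\min_{0\le v<\ell}\mu_v\le\sum_{v=1}^{\ell-1}(\mu_{v-1}-\mu_v)_+,$$
the measure $\min_v\mu_v$ has mass at least $1-(\ell-1)\beta\ge1/2$. Its translates by $0,x_i,\dots,(\ell-1)x_i$ are all dominated by $\mu_0$, and so is their average.

Thus, with probability $1/2$, we can generate $N_{A_b}+U_b$ as $W_b+V_bx_i$, with $V_b$ uniform on $\{0,\dots,\ell-1\}$ and independent of $W_b$. Call a good block *flat* when this option is used.

By (3) with $\alpha=1/4$, there are at least $m=\lceil k/16\rceil$ flat blocks, except with probability $e^{-k/16}\le\delta^8$. Condition on all the randomness other than the $V_b$ of the first $m$ flat blocks. The perturbed output is now a fixed function of $T+\mathbf 1\{\hat y_i=r\}$, with $T$ as in (4). Removing the perturbation on both sides gives
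$$P_{r'}(E)\le e^\lambda P_r(E)+2\delta^8+(1+e^\lambda)\delta/8\le e^\lambda P_r(E)+\delta .$$
Moreover, $e^\lambda-1\le2\lambda\le4\beta\sqrt{q/q_*}$.

**Randomizing label $i$.** This step follows the joint convexity argument of Balle et al. (2018). When $y_i=r$, the output law is $Q_r=\rho P_r+p\sum_{r''}P_{r''}$. Let $P_{\min}=\min_rP_r(E)$, which is at most $Q_{r'}(E)$. Then
$$Q_r(E)-Q_{r'}(E)\le\rho\,(P_r(E)-P_{\min})\le\rho(e^\lambda-1)\,Q_{r'}(E)+\delta .$$
The lemma follows from $1+v\le e^v$. ∎

### B.2 Proof of Lemma B.2

The argument is in the style of the area theorem of coding theory. Counting samples that a random subset fails to cover also parallels the leverage score argument of Cohen et al. (2015).

For $i\notin B$, the chain rule and Pinsker's inequality give
$$\Phi(B\cup\{i\})-\Phi(B)=I(\xi_i;\,N_B+\xi_ix_i+U)\ge\tfrac12D(B,x_i)^2 .$$
Also,
$$\frac{d}{dq}\,\mathbb E\,\Phi(B_q)=\sum_i\mathbb E\big[\Phi(B_q\cup\{i\})-\Phi(B_q\setminus\{i\})\big].$$
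Integrate over $[0,q_*]$ and use $\Phi(\emptyset)=0$. ∎

### B.3 Proof of Lemma B.3

For $a\in\mathbb R^d$, define
$$\psi(a)=\sum_j\|\langle a,x_j\rangle\|_{\mathbb T}^2,\qquad \Psi(a)=\int_0^1e^{-p\psi(wa)}\,dw .$$
The function $\Psi$ is continuous and $\Psi(0)=1$. Large values of $\Psi$ imply low entropy, as follows.

**Lemma B.4.** *Let $0<\eta\le1/3$ and $\Psi(a)\ge\eta$. Let $Y$ be uniform on $[0,1]$ and independent of $\xi$. Then*
$$\mathbb E_{B\sim B_q}\,\mathsf h(\langle a,N_B\rangle+Y)\le C\Big(1+\frac qp\log\frac1\eta\Big)\log\frac1\eta .$$

Small values of $\Psi$ imply anti-concentration. To see this, fix $G\in\mathcal G$ and a pair $r\ne r'$. Write $G(S+Jv)=G(S)+\langle b,v\rangle$, and let $\tau>0$.

Given $\hat y_i$, the variable $\tau G(S)$ is a constant plus independent terms indexed by $j\ne i$. Term $j$ takes two values differing by $\langle\tau b,x_j\rangle$, with probability at least $p$ each. Its characteristic function at $2\pi w$ therefore has modulus at most
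$$1-2p+2p\,|\cos(\pi w\langle\tau b,x_j\rangle)|\le\exp\big(-p\|w\langle\tau b,x_j\rangle\|_{\mathbb T}^2\big).$$
The missing index $i$ costs a factor of at most 2.

Esseen's inequality states that $\sup_v\mathbb P(|Z-v|\le1)\le C\int_0^1|\mathbb Ee^{2\pi\mathrm iwZ}|\,dw$ for every real random variable $Z$. It gives, for all true labels,
$$\mathbb P\big(|\tau G(S)|\le M\mid\hat y_i\big)\le C(1+M)\,\Psi(\tau b)\qquad(M\ge0). \tag{5}$$

**Choosing the scales.** Only finitely many values of $S$ are attainable. By adding a small positive constant to each $G$, we may assume that no $G$ vanishes at any of them, without changing the output.

Set $\eta=c\delta^6$. For each $G$ and each pair of classes, choose $\tau>0$ with $\Psi(\tau b)=\eta$ if there is one. Otherwise $\Psi(\tau b)>\eta$ for every $\tau$, and we choose $\tau$ so large that $|\tau G(S)|>\delta^{-3}$ for all attainable $S$.

Let $\mathcal V$ consist of these vectors $\tau b$, together with small nonzero multiples of the coordinate vectors. This finite set spans $\mathbb R^d$, and $\Psi\ge\eta$ on it.

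**Choosing the perturbation.** Take $a_1,\dots,a_d\in\mathcal V$ with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2004): by Cramer's rule, every element of $\mathcal V$ is a combination of the $a_l$ with coefficients in $[-1,1]$. Define $U$ by letting the $\langle a_l,U\rangle$ be independent and uniform on $[0,1]$.

For $k\le\delta^{-2}$ we have $|\langle\tau b,U_1+\dots+U_k\rangle|\le kd\le\delta^{-3}$. By (5) and the choice of $\tau$, the perturbation changes a given coordinate of $F$ with probability at most $C\delta^{-3}\eta$. There are at most $nK^2\le\delta^{-2}$ coordinates, so $U$ is invisible when $c$ is small.

In the coordinates $\langle a_l,\cdot\rangle$, the vector $U$ has differential entropy zero. Subadditivity of entropy gives
$$\Phi(B)\le\sum_{l=1}^d\mathsf h\big(\langle a_l,N_B\rangle+\langle a_l,U\rangle\big).$$
Lemma B.4 with $q=q_*$ now gives $\mathbb E\,\Phi(B_{q_*})\le CdL$. ∎

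### B.4 Proof of Lemma B.4

The first half adapts the Fourier method of Halász (1977) and the dual-set argument of Nguyen and Vu (2011).

Put $\alpha_j=\langle a,x_j\rangle$. Let $\nu$ be the probability density $e^{-p\psi(wa)}/\Psi(a)$ on $[0,1]$, so that $\nu\le1/\eta$. Define
$$|v|_\nu=\Big(\int_0^1\|wv\|_{\mathbb T}^2\,\nu(w)\,dw\Big)^{1/2}.$$
This function is subadditive and at most $|v|$. Since $\int\nu\log\nu\ge0$,
$$p\sum_j|\alpha_j|_\nu^2\le\log(1/\eta). \tag{6}$$

If $|v|_\nu\le1/8$, then $\int\cos(2\pi wv)\nu(w)\,dw\ge1-2\pi^2/64>1/2$. By Plancherel's theorem, the set of such $v$ has measure at most $4\int\nu^2\le4/\eta$.

Let $\mathcal Z=\{v:|v|_\nu\le1/16\}$. Every interval $[m,m+1)$, $m\in\mathbb Z$, that meets $\mathcal Z$ contains a subinterval of length $1/16$ on which $|v|_\nu\le1/8$. Hence $\mathcal Z$ meets at most $64/\eta$ of these intervals.

Now fix $B$ and put $\sigma^2=\sum_{j\in B}|\alpha_j|_\nu^2$. Subtracting an independent copy of $\langle a,N_B\rangle$ can only increase the entropy. It therefore suffices to bound the entropy of
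$$Z=\sum_{j\in B}\zeta_j\alpha_j+Y,$$
where the $\zeta_j\in\{-1,0,1\}$ are independent and symmetric. We describe $Z$ approximately by a short record.

At most $32^2\sigma^2$ indices have $|\alpha_j|_\nu>1/32$. Record their $\zeta_j$.

For the remaining indices, let $f_j(w)\in[-\frac12,\frac12)$ equal $w\alpha_j$ modulo 1. The partial sums of $\zeta_jf_j$ form a martingale in $L^2(\nu)$, with steps of norm at most $1/32$. Cut the sequence whenever its increment since the previous cut exceeds $1/32$ in norm. Let $M$ be the number of pieces, including a possibly empty last piece. Increments between successive stopping times are orthogonal, so
$$\mathbb EM\le1+32^2\sigma^2 .$$
Each piece has norm at most $1/16$. Its real sum $\sum\zeta_j\alpha_j$ therefore lies in $\mathcal Z$. Record the integer part of each such sum, followed by an end symbol.

The whole record has entropy at most
$$32^2\sigma^2\log3+(\mathbb EM+1)\log(64/\eta+1).$$
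Given the record, $Z$ lies in a known interval of length $M+1$. Its conditional differential entropy is thus at most $\mathbb E\log(M+1)\le\mathbb EM$. We conclude that $\mathsf h(Z)\le C(1+\sigma^2)\log(1/\eta)$. Average over $B$ and apply (6). ∎

## C. Proof of Theorem 4.3

Put
$$t=\epsilon/\rho,\qquad g=\Big\lfloor \frac{L}{1200\,pt^2}\Big\rfloor,\qquad \Lambda=\Big\lceil\frac{L}{8\log(gp)}\Big\rceil .$$
Since $\delta$ is small, $t^2gp$ exceeds any required constant. By Chebyshev's inequality, a mode $m_*$ of $\mathrm{Bin}(g,p)$ has probability at least $1/(gp)$.

The reverse Chernoff bound of Klein and Young (2015) states that $\mathbb P(\mathrm{Bin}(g,p)\ge(1+\zeta)gp)\ge e^{-9\zeta^2gp}$ when $0<p,\zeta\le1/2$ and $\zeta^2gp\ge3$. With $\zeta=4t$, this probability is at least $\delta^{1/8}$.

**Features.** One *anchor* has feature $e_1$ and true label $+1$. Form
$$\min\{(d-1)\Lambda,\ \lfloor(n-1)/(g+2)\rfloor\}$$
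groups of $g$ samples, all with true label $-1$. Assign the groups to axes $a\in\{2,\dots,d\}$ and levels $l\le\Lambda$, using consecutive levels from 1 on each axis. Each member of group $(a,l)$ has feature $(g+1)^{-l}e_a$.

Let $M_{a,l}$ count the positive noisy labels in that group. Let $Z$ be the sum of $\hat y_jx_j$ over the anchor and the groups. Then $Z_a$ is an increasing affine function of the number whose base-$(g+1)$ digits are $M_{a,1},M_{a,2},\dots$. Hence the event
$$E_{a,l}=\{Z_1=1,\ \ M_{a,1}=\dots=M_{a,l-1}=m_*,\ \ M_{a,l}\ge(1+4t)gp\}$$
has the form $\{Z_1=1,\ \alpha<Z_a<\alpha'\}$. Choose these endpoints to be nonzero, with none of $\pm\alpha,\pm\alpha'$ an attainable value of $Z_a$.

For each group, add two *probes* with features $\tau(e_a-\alpha e_1)$ and $\tau'(e_a-\alpha'e_1)$. Give all remaining samples the zero feature.

If all the multipliers $\tau,\tau'>0$ are small enough, the anchor's predicted label is $Z_1$. The probes' predicted labels are then the signs of $Z_a-\alpha Z_1$ and $Z_a-\alpha'Z_1$. Choose the multipliers so that the first coordinates of the anchor and the probes are rationally independent. The first coordinate of $\hat\theta_1$ now determines all these predictions, and hence whether $E_{a,l}$ occurs.

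**Exposure.** The groups and the anchor are independent, so
$$\mathbb P(E_{a,l})\ge\tfrac12(gp)^{-(\Lambda-1)}\delta^{1/8}\ge\tfrac12\delta^{1/4}.$$
Change the true label of any one member of group $(a,l)$ to $+1$, and call the new law $\mathbb P'$. The probability of $M_{a,l}=m$ is multiplied by
$$\frac mg\cdot\frac{1-p}p+\Big(1-\frac mg\Big)\frac p{1-p}=1+\frac{\rho\,(m-gp)}{gp(1-p)} .$$
On $E_{a,l}$ this factor is at least $1+4\epsilon$. Therefore
$$\mathbb P'(E_{a,l})-e^\epsilon\,\mathbb P(E_{a,l})\ge2\epsilon\,\mathbb P(E_{a,l})\ge\delta^{3/4}>\delta .$$
Every member of every group is exposed. Since $\log(gp)\le2\log(L/t)$, their number is as claimed. ∎

## D. Proof of Theorem 5.1

We use the notation of Appendix B, with $U\sim\mathcal N(0,\eta^2I_d)$ and $\eta=c\delta^6$. Constants may now depend on the law of $s$. Note that $n\ge pn\ge\kappa dL$.

**Step 1: $U$ is invisible with probability at least $1-\delta/2$.** Since $s$ has a density, its characteristic function has modulus bounded away from 1 outside any neighborhood of zero. The Gaussian coordinates have the same property. Hence, for $\|v\|\ge1$,
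$$\mathbb E\|\langle v,x\rangle\|_{\mathbb T}^2\ge\frac{1-\mathbb E\cos(2\pi\langle v,x\rangle)}{2\pi^2}\ge c .$$
For each such $v$, Hoeffding's inequality gives $\psi(v)\ge cn$, except with probability $e^{-cn}$.

The Lipschitz constant of $\psi$ is at most $\sum_j\|x_j\|$. By Markov's inequality, this is at most $Cn\sqrt d/\delta$ with probability at least $1-\delta/4$. A net of $\{1\le\|v\|\le1/\eta\}$ with spacing $c\delta/\sqrt d$ needs at most $e^{CdL}$ points. Thus, with probability at least $1-\delta/2$, we have $\psi\ge cn$ throughout this set.

On that event, $\Psi(b/\eta)\le\eta+e^{-cpn}\le2\eta$ for every unit vector $b$. For a coordinate of $F$ with $b\ne0$, apply (5) with $\tau=1/(\eta\|b\|)$. The perturbation adds an independent $\mathcal N(0,k)$ variable to $\tau G(S)$, so it changes that coordinate with probability at most $C(1+\sqrt k)\eta$. Coordinates with $b=0$ do not change. A union bound proves invisibility for every linear learner.

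**Step 2: choosing a block rate.** Define $g_q(v)=\mathbb E\,D(B_q\setminus\{1\},v)$, where the expectation also averages over the features. Put $\omega(q)=\mathbb E\,g_q(x)$.

The Gaussian maximum entropy bound and Jensen's inequality give
$$\mathbb E\,\Phi(B_{q_*})\le\frac d2\log\Big(1+\frac{n\,\mathbb E\|x\|^2}{d\eta^2}\Big)\le CdL .$$
By Lemma B.2, exchangeability and Jensen's inequality, $n\int_0^{q_*}\omega(q)^2dq\le CdL$. So some $q\in[q_*/\sqrt\kappa,\,q_*]$ satisfies
$$R^2\omega(q)^2\,\frac q{q_*}\le\frac{C}{\kappa\log\kappa}. \tag{7}$$
Fix this $q$, and write $g=g_q$ and $\omega=\omega(q)$. We have $2p/q\le2C_1\sqrt n\le\delta^{-2}$, as Lemma B.1 requires.

**Step 3: from typical shifts to all shifts.** The function $g$ is even, subadditive and invariant under rotations of the last $d-1$ coordinates.

By Markov's inequality, there is a point $(s_0,z_0)$ with $\|z_0\|\ge c\sqrt d$ and $g(s_0,z_0)\le2\omega$. Since $d-1\ge2$, every vector of norm at most $2\|z_0\|$ is a difference of two rotations of $z_0$. Subadditivity gives, for all $v\in\mathbb R^{d-1}$,
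$$g(0,v)\le C(1+\|v\|/\sqrt d)\,\omega .$$
It follows that $\mathbb E\,g(s,0)\le\mathbb E\,g(s,z)+\mathbb E\,g(0,z)\le C\omega$.

Let $f$ be the density of $s$. Translation is continuous in $L^1$, so $\int\min\{f(w),f(w+a)\}\,dw\ge1/2$ for $|a|\le c$. Integrate the inequality $g(a,0)\le g(w+a,0)+g(w,0)$ against this minimum. This gives $g(a,0)\le C\omega$ for $|a|\le c$. Using subadditivity again,
$$g(a,v)\le CR\omega\quad\text{whenever}\quad|a|+\|v\|/\sqrt d\le R . \tag{8}$$

**Step 4: fixing the features.** Define $\beta$ by $\beta^2q/q_*=C'/(\kappa\log\kappa)$, with $C'$ a large constant. By (7), the bound in (8) is at most $\beta/4$. Also $\beta\le1/2$ when $\kappa$ is large.

Condition on a value of $x_i$ satisfying the norm bound. Form the $k=\lfloor2p/q\rfloor$ blocks of Appendix B.1, and let $I_b$ indicate that block $b$ is good. Markov's inequality gives $\mathbb EI_b\ge3/4$. Given the blocks, these indicators depend on disjoint sets of independent features. Thus (3) applies with $\alpha=3/4$.

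Let
$$\Gamma_i=\mathbb P\big(D(B_q\setminus\{i\},x_i)\le\beta\mid x_1,\dots,x_n\big).$$
Then $k\Gamma_i$ is the conditional mean of $\sum_bI_b$ given the features. Jensen's inequality gives $\mathbb Ee^{-k\Gamma_i}\le e^{-5k/8}$, and hence
$$\mathbb P(\Gamma_i<1/2)\le e^{-k/8}\le\frac{\delta}{2n}.$$
Take a union bound over $i$, combine it with Step 1, and apply Lemma B.1. ∎

## E. Proof of Theorem 5.2

For the upper bound, apply Theorem 5.1 with $R=O(1)$ and $L=2\log n$. Here $\log\kappa\asymp\log n$.

For the lower bound, $\hat\theta_1$ determines $\tilde y_1$ almost surely, by rational independence. Put
$$w=\|x_1\|^2,\qquad a_j=\langle x_1,x_j\rangle\ \ (j\ge2),\qquad \sigma^2=\sum_{j\ge2}a_j^2,\qquad T=\sum_{j\ge2}a_j\hat y_j ,$$
so that $\tilde y_1=\operatorname{sign}(T+w\hat y_1)$. With probability tending to one,
$$w\asymp d,\qquad \sigma^2\asymp nd,\qquad a_*:=\max_j|a_j|=O(\sqrt{d\log n})=o(w).$$
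Fix such features. Tilt the law of the noisy labels by $e^{\lambda T}$, where $\lambda=\sqrt{\log n}/\sigma$. Since $\lambda a_*\to0$, the tilted variance of $T$ is of order $\sigma^2$ for every true label vector. Under any tilt it is at most $\sigma^2$.

If $y_j=\operatorname{sign}(a_j)$ for all $j\ge2$, the tilted mean is positive. If these labels are all reversed, it is at most
$$-\rho\sum_j|a_j|+\lambda\sigma^2\le\sigma^2(\lambda-\rho/a_*)<0 .$$
Changing one label moves the tilted mean by at most $2a_*$. We can therefore fix $y_2,\dots,y_n$ so that its absolute value is at most $2a_*$. For these labels, the normalizer $Z=\mathbb Ee^{\lambda T}$ satisfies $\log Z\ge-2\lambda a_*-\lambda^2\sigma^2/2$, so $Z\ge cn^{-1/2}$.

Under the tilt, the Berry–Esseen error is $O(a_*/\sigma)=o(w/\sigma)$. Thus $(-w,w)$ has tilted probability at least $cw/\sigma$, and every interval of length $w$ has tilted probability at most $Cw/\sigma$. Undo the tilt, use $\lambda w\to0$, and sum a geometric series to get
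$$\mathbb P(|T|<w)\ge\frac{cZw}{\sigma}\gg n^{-2},\qquad \mathbb P(T\ge-w)\le\frac{CZ}{\lambda\sigma}.$$

Changing $y_1$ from $-1$ to $+1$ raises $\mathbb P(\tilde y_1=1)$ by at least $\rho\,\mathbb P(|T|<w)$. Before the change, this probability is at most $\mathbb P(T\ge-w)$. Hence $(\epsilon,n^{-2})$-label DP requires
$$e^\epsilon-1\ge c\lambda w\asymp\sqrt{d\log n/n}.$$
The right side tends to zero, so $\epsilon$ obeys a lower bound of the same order. ∎
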